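# Learning Latent Variable Models along the Best Unknown Annealing Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarzynski's equality estimates the marginal likelihood of a latent variable model by reweighting particles along a path in parameter space. An accurate estimate can cost polynomial time along one path and exponential time along another, and existing guarantees take a good path as given. We prove that it is enough for a good path to exist. For any model and any $M$ candidate parameters, one algorithm estimates all $M$ marginal likelihoods as accurately, up to $\varepsilon$, as the best Jarzynski or sequential Monte Carlo scheme along the best of the exponentially many paths of length at most $L$. The competing scheme may use a different path for each part of the posterior. It is credited with every particle whose weight never falls below a fraction $1/R$ of the marginal likelihood. The running time is linear in $R$ and polynomial in $M$, $L$, $1/\varepsilon$ and the range of the log-likelihood, and a factor $MR$ is unavoidable. No convexity, mixing or moment assumption is made. For smooth models with a fixed number of parameters, the algorithm maximises the marginal likelihood globally, in time polynomial in the latent dimension and in the length of the shortest curve of posteriors leading to the maximiser.

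## 1 Introduction

A latent variable model (LVM) explains data $y$ through a joint density $p_\theta(x,y)$, with an unobserved $x\in\mathbb R^{d_x}$ and a parameter $\theta\in\Theta$. Maximum marginal likelihood estimation (MMLE) asks for

$$\theta^\star\in\operatorname*{argmax}_{\theta\in\Theta}Z_\theta,\qquad Z_\theta:=p_\theta(y)=\int p_\theta(x,y)\,\mathrm dx. \tag{1}$$

Choosing between models requires the maximal values as well.

The classical approach to (1) is the EM algorithm (Dempster et al., 1977). Its recent descendants replace the E-step by Langevin chains (De Bortoli et al., 2021) or particle systems (Kuntz et al., 2023; Akyildiz et al., 2025). Cuin, Carbone and Akyildiz (2025), building on Carbone et al. (2023), attach weights to the particles and obtain the Jarzynski-adjusted Langevin algorithm (JALA). Their method JALA-EM treats the optimiser's trajectory as an annealing path, and so estimates $Z_\theta$ during training. Its analysis assumes a Polyak–Łojasiewicz inequality for $-\log Z_\theta$ and uniformly bounded second moments of the weights. A sequel studies the idealised recursion with exact expectations (Cuin et al., 2026).

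The behaviour of the weights depends on the path. Suppose that posterior mass passes to a region the particles cannot enter, as at a first-order phase transition. The estimated likelihood and its gradient are then wrong, although the weights may look healthy. Another path with the same endpoints may go around the transition, but the optimiser has no reason to take it.

The theory of annealing leaves this difficulty to the user. Polynomial bounds are known along a *given* path, under local mixing (Mathews and Schmidler, 2024; Lee and Santana-Gijzen, 2024; Han et al., 2025) or bounded transport cost (Guo et al., 2026; He et al., 2026). Work on *choosing* the path characterises or locally optimises criteria defined through equilibrium expectations (Gelman and Meng, 1998; Sivak and Crooks, 2012; Syed et al., 2021; Chehab et al., 2023). Those expectations are unavailable beyond a transition that one cannot yet cross. We know of no earlier algorithm that is guaranteed to compete with the best path.

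**Contributions.** We give such an algorithm.

- In Section 2 we define the benchmark: the least error of any Jarzynski scheme, along any path and with any unbiased resampling rule.
- In Section 3 we describe Jarzynski-adjusted tours (JAT), which use the same moves and weights as JALA and need no path.
- In Section 4 we prove that JAT matches the benchmark at every parameter simultaneously (Theorem 1), and we give a lower bound. We then obtain global guarantees for MMLE and model selection on continuous parameter spaces (Theorems 2 and 3).
- In Section 5 we exhibit a model with a unimodal likelihood on which JALA-EM stalls for an exponentially long time, while JAT succeeds in polynomial time.

## 2 Jarzynski-adjusted schemes

Write $\pi_\theta=p_\theta(\cdot\mid y)$ and $U(\theta,x)=-\log p_\theta(x,y)$, and assume $0<Z_\theta<\infty$. As in Cuin et al. (2025), there is a *root* $\theta_0$ at which we can sample the posterior and know $Z_{\theta_0}$. Until Section 4.3 the latent space may be any standard Borel space.

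For each ordered pair $(\theta,\theta')$, fix a Markov kernel $K_{\theta\theta'}$. Define the forward and backward laws of a move by

$$F_{\theta\theta'}(\mathrm dx,\mathrm dx')=\pi_\theta(\mathrm dx)K_{\theta\theta'}(x,\mathrm dx'),\qquad \bar F_{\theta\theta'}(\mathrm dx,\mathrm dx')=\pi_{\theta'}(\mathrm dx')K_{\theta'\theta}(x',\mathrm dx).$$

The *Jarzynski factor* is

$$G_{\theta\theta'}=\frac{Z_{\theta'}}{Z_\theta}\,\frac{\mathrm d\bar F_{\theta\theta'}}{\mathrm dF_{\theta\theta'}}, \tag{2}$$

where the derivative is that of the absolutely continuous part. The normalising constants cancel in (2), and we assume that $G$ can be evaluated. JALA corresponds to the unadjusted Langevin kernel

$$K_{\theta\theta'}(x,\cdot)=K_\theta(x,\cdot)=\mathcal N\big(x-h\nabla_xU(\theta,x),\,2hI\big),\qquad G_{\theta\theta'}(x,x')=\frac{p_{\theta'}(x',y)K_{\theta'}(x',x)}{p_\theta(x,y)K_\theta(x,x')}. \tag{3}$$

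Annealed importance sampling (Neal, 2001) corresponds to a $\pi_\theta$-reversible $K_{\theta\theta}$, with the identity kernel for $\theta\ne\theta'$.

**Definition 1.** A *scheme* of length $L$ consists of a deterministic path $\theta_0,\theta_1,\dots,\theta_L$ and a weighted particle system. It starts with any number $N$ of draws $X_0^i\sim\pi_{\theta_0}$, each of weight $W_0^i=Z_{\theta_0}/N$. Step $k$ has two stages.

1. Given the past, each particle moves to $\tilde X_k^i\sim K_{\theta_{k-1}\theta_k}(X_{k-1}^i,\cdot)$ and receives the weight $\tilde W_k^i=W_{k-1}^iG_{\theta_{k-1}\theta_k}(X_{k-1}^i,\tilde X_k^i)$.
2. Each particle is replaced by finitely many copies, possibly none. Their weights are nonnegative, and their total weight has conditional expectation $\tilde W_k^i$ given everything so far. The copies form the population $(X_k^i,W_k^i)_i$.

Stage 2 covers multinomial and systematic resampling, resampling triggered by the effective sample size, and no resampling at all. The following fact is standard (Jarzynski, 1997; Del Moral et al., 2006).

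**Proposition 1.** *For every scheme and every $f\ge0$, we have $\mathbb E\sum_iW_k^if(X_k^i)\le Z_{\theta_k}\pi_{\theta_k}(f)$. Equality holds if $\bar F\ll F$ at each step.*

A proof is in Appendix B.1.

**Definition 2.** A particle is *$R$-resolved* if it and all its ancestors satisfy $W_k\ge Z_{\theta_k}/R$ at their respective times $k$. For a scheme ending at $\theta$ and a measurable set $A$, let $S(A)$ be the total weight of the final $R$-resolved particles in $A$, divided by $Z_\theta$. The *deficit* at $\theta$ is

$$\Delta_{L,R}(\theta)=\inf_{(A_j)}\ \sum_j\ \inf_{\text{schemes}}\ \mathbb E\big(\pi_\theta(A_j)-S(A_j)\big)_+ . \tag{4}$$

The outer infimum is over finite measurable partitions of the latent space. The inner one is over schemes of length at most $L$ that end at $\theta$.

**Remark 1.** The trivial partition shows that $\Delta_{L,R}(\theta)$ is at most the expected relative error of the best resolved estimate of $Z_\theta$. For example, if JALA resamples at every step, all its weights equal $\hat Z_k/N$, where $\hat Z_k$ is its running estimate. Suppose that along *some* path, with probability $1-\varepsilon$, it has $\hat Z_k\ge Z_{\theta_k}/C$ throughout and $\hat Z_L\ge(1-\varepsilon)Z_\theta$. Then $\Delta_{L,CN}(\theta)\le2\varepsilon$.

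**Remark 2.** The benchmark can be better than every single path. Take the latent space $\{0,1,2\}$ and parameters $\theta_0,a,b,\theta$, whose joint densities are the indicators of $\{0\}$, $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$. Let $K_{aa}$ swap $0$ and $1$, let $K_{bb}$ swap $0$ and $2$, and let all other kernels be the identity. Visiting $a$ destroys all weight at $2$, and visiting $b$ destroys all weight at $1$. Every scheme therefore misses half of $\pi_\theta$. Yet $\Delta_{3,2}(\theta)=0$, because the paths $(\theta_0,a,a,\theta)$ and $(\theta_0,b,b,\theta)$ recover one half each.

## 3 Jarzynski-adjusted tours for MMLE

Let $\Theta$ be a finite set of $M$ parameters containing $\theta_0$. It could be a grid, or a collection of checkpoints from several training runs at several temperatures. A single walker moves on pairs $(\theta,x)$ and uses the Jarzynski factor as an acceptance ratio. Each parameter carries a *level* $c_\theta$, which is a lower bound on $Z_\theta$. A level is raised only when the walker has shown that it is too low.

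---

**Algorithm 1** (JAT)

**Inputs:** initial levels $(c_\theta)_{\theta\in\Theta}$, killing rate $\lambda\in(0,1]$, number of tours $n$. Put $a=1/(2+\lambda)$.

1. Set the measures $H_\theta$, $\theta\in\Theta$, to zero.
2. Run $n$ independent tours. A tour starts at $\theta=\theta_0$ with $x\sim\pi_{\theta_0}$ and repeats (a) and (b) until it ends.
   - **(a)** Add $(a/n)\delta_x$ to $H_\theta$. If the mass of $H_\theta$ now exceeds $3$, double $c_\theta$ and restart from line 1.
   - **(b)** Perform exactly one of the following actions.
     - *Move*, with probability $a$: draw $\theta'$ uniformly from $\Theta$ and $x'\sim K_{\theta\theta'}(x,\cdot)$. Go to $(\theta',x')$ with probability $\min\{1,G_{\theta\theta'}(x,x')c_\theta/c_{\theta'}\}$.
     - *Exit*, with probability $a$: end the tour if $\theta=\theta_0$, and otherwise stay.
     - *Kill*, with probability $\lambda a$: end the tour.

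**Outputs:** $\hat Z_\theta(\varphi)=c_\theta H_\theta(\varphi)$, $\ \hat Z_\theta=\hat Z_\theta(1)$, and $\hat\theta\in\operatorname{argmax}_\theta\hat Z_\theta$.

---

A *round* is a pass that begins at line 1. A *step* is one execution of (a) and (b). It needs at most one draw from the root, one draw from a kernel and one evaluation of $G$.

**Remark 3.** The walker need not mix, since some posteriors may have modes that no path reaches. The analysis concerns the probability $v_\theta(x)$ that a tour started at $(\theta,x)$ exits before it is killed. By reversibility, the tours estimate $Z_\theta\pi_\theta(v_\theta)$, which never exceeds $Z_\theta$. This makes each doubling safe. When no further doubling occurs, the tours are short on average, which forces $v$ to vary little across typical moves. An accurate scheme connects the root to most of $\pi_\theta$ by such moves, so $v_\theta$ is close to $1$ there. The good path appears only in the proof.

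## 4 Nonasymptotic bounds for JAT

### 4.1 Bounding the energy of the exit probability

**A1.** *The initial levels satisfy $c_{\theta_0}=Z_{\theta_0}$ and $2^{-D}Z_\theta\le c_\theta\le Z_\theta$ for all $\theta$, for some integer $D\ge1$.*

The cost will be nearly linear in $D$, so exponentially crude lower bounds suffice. For measurable functions $v=(v_\theta)_{\theta\in\Theta}$ with values in $[0,1]$, define the *energies*

$$\mathcal E_0(v)=\pi_{\theta_0}\big((1-v_{\theta_0})^2\big),\qquad \mathcal E_{\theta\theta'}(v)=\int\big(v_\theta(x)-v_{\theta'}(x')\big)^2\,\mathrm d\big(F_{\theta\theta'}\wedge\bar F_{\theta\theta'}\big),$$

where $\wedge$ denotes the minimum of two measures.

**Proposition 2.** *Assume A1. Fix $\varepsilon,\delta,\eta\in(0,1)$ and a test function $\varphi$ with values in $[0,1]$. Set*

$$\lambda=\frac{\eta}{8M^2},\qquad n=\Big\lceil\frac{100\log(4M^2D/\delta)}{\lambda\varepsilon^2}\Big\rceil . \tag{5}$$

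*With probability at least $1-\delta$, Algorithm 1 stops within $MD(9nM+1)$ steps, and there is a $v$ with all energies at most $\eta$ such that*

$$\big|\hat Z_\theta(f)/Z_\theta-\pi_\theta(v_\theta f)\big|\le\varepsilon/2\qquad\text{for all }\theta\in\Theta\text{ and }f\in\{1,\varphi\}.$$

**Proposition 3.** *Let $\Theta$ be any parameter set, finite or not. If all energies of $v$ are at most $\eta$, then for all $\theta$, $L$ and $R$,*

$$\pi_\theta(1-v_\theta)\le\Delta_{L,R}(\theta)+(L+1)\sqrt{R\eta}.$$

The proofs are in Appendices B.2 and B.3.

### 4.2 An oracle inequality over all paths

Given $L,R\ge1$, from now on we use (5) with

$$\eta=\frac{\varepsilon^2}{4R(L+1)^2}. \tag{6}$$

**Theorem 1.** *Assume A1 and fix $\varphi$ with values in $[0,1]$. With probability at least $1-\delta$, Algorithm 1 stops after*

$$\mathcal O\big(M^4D\,RL^2\,\varepsilon^{-4}\log(2MD/\delta)\big)$$

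*steps and, simultaneously for all $\theta\in\Theta$,*

$$1-\Delta_{L,R}(\theta)-\varepsilon\ \le\ \frac{\hat Z_\theta}{Z_\theta}\ \le\ 1+\varepsilon \tag{7}$$

*and $|\hat Z_\theta(\varphi)/Z_\theta-\pi_\theta(\varphi)|\le\Delta_{L,R}(\theta)+\varepsilon$. The implied constant is universal.*

*Proof.* Take $v$ from Proposition 2. By Proposition 3 and (6), for $f\in\{1,\varphi\}$,

$$0\le\pi_\theta(f)-\pi_\theta(v_\theta f)\le\pi_\theta(1-v_\theta)\le\Delta_{L,R}(\theta)+\varepsilon/2 .$$

Add the estimation error $\varepsilon/2$. The step count follows from (5) and (6). ∎

**Remark 4.** The upper bound in (7) holds even where no good path exists, so every output gives a valid lower confidence bound. The guarantee at $\theta$ is unaffected by how badly the model behaves away from the good paths to $\theta$.

The next result shows that the factors $M$ and $R$ cannot be removed. It also shows that $R$ cannot be replaced by the number of particles, so some restriction like that of Definition 2 is necessary.

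**Proposition 4.** *Let $d\ge3$, $R=2^d$, $L=2d+1$ and $M\ge2d+2$. There is a family of models on $\{0,1\}^d$ with $M$ parameters, satisfying A1 with $D=d+1$, such that:*

1. *In each model, some parameter $\theta$ has $\Delta_{L,R}(\theta)\le1/R$, and a scheme with one particle attains this bound.*
2. *Any algorithm that achieves, with $\varepsilon=1/4$ and probability $3/4$, the lower bound in (7) at that parameter and the upper bound everywhere needs at least $MR/4$ evaluations of the joint density in the worst case.*

The proof is in Appendix B.4.

### 4.3 Global convergence for MMLE

We now take $\Theta=[0,1]^{d_\theta}$, the latent space $\mathbb R^{d_x}$ and the JALA kernels (3).

**A2.** *The potential $U$ is continuously differentiable and $\sup_\theta Z_\theta<\infty$. For some $\beta,B\ge1$ and all arguments,*

$$\|\nabla_xU(\theta,x)-\nabla_xU(\theta',x')\|\le\beta\big(\|\theta-\theta'\|+\|x-x'\|\big),\qquad \pi_\theta\big(\|\nabla_\theta U(\theta,\cdot)\|\big)\le B.$$

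This assumption concerns smoothness only. Put $\varrho=\eta/(2B+\beta\sqrt h)$. Run Algorithm 1 on a $\varrho$-net of $\Theta$ that contains $\theta_0$ and has $M\le1+\lceil\sqrt{d_\theta}/\varrho\rceil^{d_\theta}$ points. Away from the root, use the initial levels $Z_{\theta_0}e^{-B\sqrt{d_\theta}}$, and take $D=\lceil3B\sqrt{d_\theta}\rceil$. For $\theta$ outside the net, let $\hat Z_\theta$ be the output at a nearest net point.

**Theorem 2.** *Under A2, with probability at least $1-\delta$, the step bound of Theorem 1 holds and*

$$1-\Delta_{L,R}(\theta)-2\varepsilon\le\hat Z_\theta/Z_\theta\le1+\varepsilon\qquad\text{for all }\theta\in[0,1]^{d_\theta}.$$

*Here the deficit is computed over all paths in the cube, not only those in the net. On the same event,*

$$Z_{\hat\theta}\ \ge\ \sup_{\theta}\,\big(1-\Delta_{L,R}(\theta)-3\varepsilon\big)Z_\theta .$$

The proof is in Appendix B.5. In particular, the competing paths include every sequence of at most $L$ iterates that any optimiser could produce.

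We next give a geometric condition for a small deficit. Call $\theta$ *$\ell$-reachable* if there is a curve $(\vartheta_s)_{s\in[0,1]}$ in $\Theta$ from $\theta_0$ to $\theta$ such that

$$\max\big\{\|\vartheta_s-\vartheta_t\|,\ \mathsf W_2(\pi_{\vartheta_s},\pi_{\vartheta_t})\big\}\le\ell\,|s-t|\qquad\text{for all }s,t,$$

where $\mathsf W_2$ is the quadratic Wasserstein distance. The infimum of such $\ell$ is a geodesic distance within the model.

**Proposition 5.** *Under A2, if $\beta h\le1$ and $\theta$ is $\ell$-reachable, then*

$$\Delta_{L,2}(\theta)\le30\Big(\frac{\ell^2}{Lh}+\beta^2d_xLh^2\Big)^{1/2}.$$

The proof, in Appendix B.6, adapts an argument of Guo et al. (2026) for a known curve. Theorem 2 removes the need to know the curve.

**Theorem 3.** *Assume A2 and let $\ell\ge1$. There are inputs for Algorithm 1, depending only on $(d_\theta,d_x,\beta,B,\ell,\varepsilon,\delta)$ and the root, for which the following holds with probability at least $1-\delta$. The algorithm stops after at most*

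$$\big(2d_\theta d_x\beta B\ell/\varepsilon\big)^{Cd_\theta}\log(2/\delta)$$

*steps, where $C$ is universal. It satisfies $|\hat Z_\theta/Z_\theta-1|\le3\varepsilon$ at every $\ell$-reachable $\theta$. If a global maximiser $\theta^\star$ is $\ell$-reachable, then*

$$Z_{\hat\theta}\ge(1-4\varepsilon)Z_{\theta^\star}\qquad\text{and}\qquad 1-3\varepsilon\le\hat Z_{\hat\theta}/Z_{\theta^\star}\le1+\varepsilon .$$

*Proof.* Put $\alpha=\varepsilon^2/2700$, $h=\alpha^2/(\beta^2d_x\ell^2)$, $L=\lceil\ell^2/(\alpha h)\rceil$ and $R=2$. At every $\ell$-reachable point, Proposition 5 gives $\Delta_{L,2}\le30\sqrt{3\alpha}=\varepsilon$. Apply Theorem 2, and note that $\hat Z_{\theta^\star}\le\hat Z_{\hat\theta}\le(1+\varepsilon)Z_{\theta^\star}$. The step count follows from $L=\mathcal O(\beta^2d_x\ell^4\varepsilon^{-6})$ and $\varrho^{-1}=\mathcal O(BL^2\varepsilon^{-2})$. ∎

**Remark 5.** Suppose two models have $\ell$-reachable maximisers, and their maximal marginal likelihoods differ by a factor greater than $(1+\varepsilon)/(1-3\varepsilon)$, with $\varepsilon<1/3$. Comparing the two outputs then selects the better model with probability at least $1-2\delta$. The likelihoods may have any number of local maxima.

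**Remark 6.** Exponential dependence on $d_\theta$ is inherent in a global guarantee. The case $U(\theta,x)=V(\theta)+\|x\|^2/2$ already contains black-box global minimisation of a Lipschitz function $V$.

## 5 An example with a first-order transition

Let $\phi$ be the standard Gaussian density on $\mathbb R^{d_x}$, let $u$ be a unit vector, and let $r$ be large. For $\theta=(s,t)\in[0,1]^2$ define, up to a constant factor,

$$p_\theta(x,y)=e^{-\|\theta-\theta^\circ\|^2/2}\Big[\phi(x)+e^{r(2s-1)}\phi(x-rtu)\Big],\qquad\theta^\circ=(3/4,1),\quad\theta_0=(0,1). \tag{8}$$

The coordinate $s$ sets the weight of a second mode, and $t$ sets its distance from the first. The function

$$\log Z_\theta=-\tfrac12\|\theta-\theta^\circ\|^2+\log\big(1+e^{r(2s-1)}\big)$$

is strictly increasing in each coordinate. Its only local maximiser is $\theta^\star=(1,1)$.

**Proposition 6.** *For all sufficiently large $r$, model (8) has the following properties.*

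1. *Run JALA-EM with $N$ particles, $h\in(0,1]$, any resampling rule, and projected gradient steps of size $\gamma\in(0,1]$. With probability at least $1-Ne^{-r}-N(T+1)e^{-hr^2/128}$,*
$$\log Z_{\theta_k}\le\log Z_{\theta^\star}-r/2+1\qquad\text{for all }k\le T.$$
2. *A2 holds with $\beta=\mathcal O(r^3)$ and $B=\mathcal O(r)$, and every $\theta$ is $3r$-reachable.*

The proof is in Appendix B.7. For $h\ge1/r$, JALA-EM thus needs $NT\ge e^{\Omega(r)}$ to approach the maximum. It follows the edge $t=1$, crosses the transition at $s=1/2$ without detecting it, and stalls near $\theta^\circ$. The proof does not use the weights, so it also covers particle gradient descent.

A good path first merges the modes by going down to $t=0$, then transfers the weight, and then separates the modes again. It begins by decreasing the likelihood. By Theorem 3, JAT finds a near-maximiser and estimates the whole likelihood surface in $\mathrm{poly}(r,d_x,1/\varepsilon)\log(2/\delta)$ steps, without being told this path.

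## 6 Conclusions

For a model with few parameters, the marginal likelihood can be computed and maximised in polynomial time wherever some annealing path computes it in polynomial time with resolved particles. The path does not have to be known or found, and different modes may use different paths. Any theorem that bounds the deficit along a particular path thereby becomes a guarantee for one fixed algorithm.

**Limitations and future work.** The polynomials are large, and we make no claim about practical speed. The dependence on $M$ lies between the linear lower bound and our quartic upper bound. The benchmark evaluates each path with particles that did not influence it. It does not include feedback within a run, for which Proposition 1 can fail. Finally, the algorithm does not report which parameters have small deficit. At the other parameters, its outputs are only guaranteed to be lower bounds.

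## A Discussion and comparisons

### A.1 Algorithmic comparison

Most components of Algorithm 1 are classical. The walker is an expanded ensemble, or simulated tempering chain (Lyubartsev et al., 1992; Marinari and Parisi, 1992), and adding parameters to walk around a transition is an old heuristic in that literature. Using the Jarzynski factor as an acceptance ratio follows Nilmeier et al. (2011). Independent tours from a tractable reference appear in Geyer and Thompson (1995) and Biron-Lattes et al. (2024). Penalising frequently visited parameters is the idea of Wang and Landau (2001). Our version adds killing and a conservative doubling rule. Together, these keep every level below the true marginal likelihood even when the chain is far from equilibrium.

### A.2 Theoretical comparison

Fort et al. (2015) prove asymptotic convergence of Wang–Landau weights under ergodicity assumptions. Ge et al. (2018) learn tempering weights in polynomial time along a given ladder, for mixtures on which they prove rapid mixing. Theorem 1 needs no spectral gap for any choice of levels, and it allows some of the $Z_\theta$ to be intractable.

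That a slowly mixing reversible chain still yields functions of small Dirichlet energy is the principle behind the locally stationary distributions of Liu et al. (2024). Rohatgi et al. (2025) use it for a walk on a tree with supplied value estimates. Proposition 3 is a form of the random-path method for bounding effective resistance (Lyons and Peres, 2016), with the paths supplied by the genealogy of the competing scheme. He et al. (2026) use electrical flows to analyse annealing along a prescribed path. The comparison process in Proposition 5 is a discrete analogue of the escorted dynamics of Vaikuntanathan and Jarzynski (2008), as analysed by Guo et al. (2026). We claim no improvement on their rate when the curve is known.

## B Theoretical results

We use two consequences of (2). Dropping the subscripts $\theta\theta'$, for all $b,b'>0$,

$$Z_\theta\,G\,F\le Z_{\theta'}\bar F,\qquad Z_\theta\min\Big\{\frac1b,\frac G{b'}\Big\}F=\Big(\frac{Z_\theta}bF\Big)\wedge\Big(\frac{Z_{\theta'}}{b'}\bar F\Big). \tag{9}$$

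### B.1 Proof of Proposition 1

The claim holds with equality at $k=0$. Put $g(x)=\int G_{\theta_{k-1}\theta_k}(x,x')f(x')K_{\theta_{k-1}\theta_k}(x,\mathrm dx')$. The two stages of step $k$, the induction hypothesis and (9) give

$$\mathbb E\sum_iW_k^if(X_k^i)=\mathbb E\sum_iW_{k-1}^ig(X_{k-1}^i)\le Z_{\theta_{k-1}}\pi_{\theta_{k-1}}(g)\le Z_{\theta_k}\pi_{\theta_k}(f).$$

Both inequalities are equalities if $\bar F\ll F$ at every step. ∎

### B.2 Proof of Proposition 2

In Steps 1–3, fix levels with $c_{\theta_0}=Z_{\theta_0}$ and $c_\theta\le Z_\theta$ for all $\theta$.

**Step 1: occupation measure.** On pairs $(\theta,x)$, define the finite measure $m(\theta,\mathrm dx)=(Z_\theta/c_\theta)\pi_\theta(\mathrm dx)$. Let $P$ be the kernel of the *Move* action. By (9), the flow of accepted moves from $\theta$ to $\theta'$ under $m$ is

$$\frac1M\Big[\Big(\frac{Z_\theta}{c_\theta}F_{\theta\theta'}\Big)\wedge\Big(\frac{Z_{\theta'}}{c_{\theta'}}\bar F_{\theta\theta'}\Big)\Big]. \tag{10}$$

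This is symmetric under exchanging $(\theta,x)$ and $(\theta',x')$, so $P$ is $m$-reversible.

Let $\chi$ be the indicator of $\{\theta=\theta_0\}$. An uninterrupted tour $(Y_t)$ has initial law $\chi m$ and sub-Markov kernel

$$Qg=aPg+a(1-\chi)g .$$

The operator $Q$ is self-adjoint on $L^2(m)$, and $Q1\le2a=1-\lambda a$. The probability of ending by an exit is $v=a\sum_{t\ge0}Q^t\chi$, which takes values in $[0,1]$.

For $g$ with values in $[0,1]$, put $T(g)=a\sum_tg(Y_t)$, summed over the tour. Self-adjointness gives

$$\mathbb E\,T(g)=a\sum_{t\ge0}m(\chi\,Q^tg)=m(vg). \tag{11}$$

In particular, taking $g(\theta',x)=\mathbf 1\{\theta'=\theta\}f(x)$, the mean is

$$\mu_\theta(f):=(Z_\theta/c_\theta)\,\pi_\theta(v_\theta f).$$

We write $\mu_\theta=\mu_\theta(1)$ and note that $\mu_\theta\le Z_\theta/c_\theta$.

**Step 2: energy.** Since $1/a=2+\lambda$, the identity $v=Qv+a\chi$ reads

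$$(I-P)v+\lambda v=\chi(1-v).$$

Multiply by $1-v$ and integrate against $m$. Because $m((I-P)v)=0$,

$$m\big(v(I-P)v\big)+\mathcal E_0(v)=\lambda\,m\big(v(1-v)\big)\le\lambda\sum_\theta\mu_\theta .$$

By reversibility, $m(v(I-P)v)=\frac12\iint(v(z)-v(z'))^2\,m(\mathrm dz)P(z,\mathrm dz')$. By (10) and $c\le Z$, this is at least $\frac1{2M}\sum_{\theta,\theta'}\mathcal E_{\theta\theta'}(v)$. Hence

$$\max_\theta\mu_\theta\le4\quad\Longrightarrow\quad\mathcal E_0(v)+\sum_{\theta,\theta'}\mathcal E_{\theta\theta'}(v)\le8M^2\lambda=\eta. \tag{12}$$

**Step 3: concentration.** From any starting state, the expectation of $T(g)$ is at most $a\sum_t(1-\lambda a)^t=1/\lambda$. For integers $q\ge1$,

$$T(g)^q\le q!\,a^q\sum_{t_1\le\dots\le t_q}\ \prod_jg(Y_{t_j}).$$

Summing over $t_q,\dots,t_2$ in turn with the Markov property gives $\mathbb E\,T(g)^q\le q!\,\lambda^{1-q}\,\mathbb E\,T(g)$.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If independent variables $\xi_i$ satisfy $\sum_i\mathbb E\xi_i^2\le\nu$ and $\sum_i\mathbb E(\xi_i)_+^q\le q!\,\nu\kappa^{q-2}/2$ for all $q\ge3$, then $\sum_i(\xi_i-\mathbb E\xi_i)$ exceeds $\sqrt{2\nu\tau}+\kappa\tau$ with probability at most $e^{-\tau}$.

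Let $\bar H_\theta$ be the measure that the round would produce if all $n$ tours were completed without a restart. Apply the inequality to both signs of the tour sums, with $\nu=2n\mu_\theta(f)/\lambda$, $\kappa=1/\lambda$ and $\tau=\log(4M^2D/\delta)$. By (5), $\tau/(n\lambda)\le\varepsilon^2/100$. So, except with probability $4Me^{-\tau}=\delta/(MD)$,

$$|\bar H_\theta(f)-\mu_\theta(f)|\le\frac\varepsilon5\sqrt{\mu_\theta}+\frac{\varepsilon^2}{100}\qquad\text{for all }\theta\text{ and }f\in\{1,\varphi\}. \tag{13}$$

Call the round *accurate* if (13) holds. In an accurate round, $\mu_\theta\le4$ implies that the error is at most $\varepsilon/2$, while $\mu_\theta>4$ implies $\bar H_\theta(1)>3$.

**Step 4: the sequence of rounds.** Suppose an accurate round doubles $c_\theta$. Then $\bar H_\theta(1)>3$, so $\mu_\theta\ge2$. Thus $2c_\theta\le\mu_\theta c_\theta\le Z_\theta$, which also excludes $\theta=\theta_0$. The conditions imposed on the levels are therefore preserved.

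By A1, at most $(M-1)D$ such doublings can occur. The first inaccurate round, if there is one, is thus among the first $MD$. With probability at least $1-\delta$, all rounds are accurate and there are at most $MD$ of them. Each has at most $3nM/a+1\le9nM+1$ steps.

In the final round, $H_\theta=\bar H_\theta$ has mass at most $3$ for every $\theta$. Hence $\max_\theta\mu_\theta\le4$, and (12) bounds the energies. Finally, (13) gives

$$|\hat Z_\theta(f)-Z_\theta\pi_\theta(v_\theta f)|\le c_\theta\varepsilon/2\le Z_\theta\varepsilon/2.\qquad∎$$

### B.3 Proof of Proposition 3

Fix a scheme ending at $\theta$. The bound below increases with the length, so we may call the length $L$. Write $v_k=v_{\theta_k}$ and $Z_k=Z_{\theta_k}$.

Let $\Sigma_0$ be the sum of $(1-v_0(X_0^i))^2$ over the resolved initial particles. Each of them has $1\le RW_0^i/Z_0$, so $\mathbb E\Sigma_0\le R\mathcal E_0(v)\le R\eta$.

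For $k\ge1$, let $I_k^i$ indicate that the moved particle $\tilde X_k^i$ has at least one resolved copy, and put

$$\Sigma_k=\sum_iI_k^i\,\big(v_{k-1}(X_{k-1}^i)-v_k(\tilde X_k^i)\big)^2 .$$

The event $I_k^i=1$ requires $W_{k-1}^i\ge Z_{k-1}/R$. It also requires the copies to have total weight at least $Z_k/R$. Condition on everything before stage 2 of step $k$. By Markov's inequality, the conditional probability of this event is at most

$$\mathbf 1\Big\{W_{k-1}^i\ge\frac{Z_{k-1}}R\Big\}\min\Big\{1,\frac{R\tilde W_k^i}{Z_k}\Big\}\le R\,W_{k-1}^i\min\Big\{\frac1{Z_{k-1}},\frac{G_{\theta_{k-1}\theta_k}(X_{k-1}^i,\tilde X_k^i)}{Z_k}\Big\}.$$

Average over the move, apply Proposition 1 at time $k-1$, and use (9) with $b=Z_{k-1}$ and $b'=Z_k$. This gives

$$\mathbb E\Sigma_k\le R\,\mathcal E_{\theta_{k-1}\theta_k}(v)\le R\eta .$$

Let $J\in[0,1]$ be the largest value of $1-v_L(X_L^i)$ over the final resolved particles, with $J=0$ if there are none. Along the ancestral line of such a particle, $1-v_L$ telescopes into $L+1$ terms. The square of the $k$-th term appears in $\Sigma_k$. By Cauchy–Schwarz, $J^2\le(L+1)\sum_{k=0}^L\Sigma_k$, and therefore

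$$\mathbb EJ\le(L+1)\sqrt{R\eta}.$$

For any set $A$, Proposition 1 applied to $v_\theta\mathbf 1_A$ gives

$$\pi_\theta(v_\theta\mathbf 1_A)\ge\mathbb E\big[(1-J)S(A)\big]\ge\mathbb E\min\{S(A),\pi_\theta(A)\}-\pi_\theta(A)\,\mathbb EJ .$$

Subtracting from $\pi_\theta(A)$,

$$\pi_\theta\big((1-v_\theta)\mathbf 1_A\big)\le\mathbb E\big(\pi_\theta(A)-S(A)\big)_++\pi_\theta(A)(L+1)\sqrt{R\eta}.$$

The left side does not depend on the scheme. Take the infimum over schemes, sum over the cells of a partition, and take the infimum over partitions. ∎

### B.4 Proof of Proposition 4

Use counting measure on $\{0,1\}^d$. The parameters are $\theta_0$, $a_1,\dots,a_d$ and $b_1,\dots,b_{M'}$, where $M'=M-d-1\ge M/2\ge4$. A model is indexed by a hidden pair $(i^*,x^*)$. Up to a common constant, its joint densities are

$$p_{\theta_0}(x,y)=\mathbf 1\{x=0\},\qquad p_{a_j}(x,y)=1,\qquad p_{b_i}(x,y)=4^{-d}+\mathbf 1\{(i,x)=(i^*,x^*)\}.$$

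The kernel $K_{a_ja_j}$ flips bit $j$, and all other kernels are the identity. The levels $1$, $2^d$ and $2^{-d}$ at the three kinds of parameter satisfy A1 with $D=d+1$.

Consider the path that visits $a_j$ twice in succession for each $j$ with $x_j^*=1$, and then ends at $b_{i^*}$. A single particle keeps weight $1$ until the last step, where its weight becomes $1+4^{-d}$. It is $2^d$-resolved, and $Z_{b_{i^*}}=1+2^{-d}$. This proves the first claim.

The bounds required in the second claim give $\hat Z_{b_{i^*}}\ge5/8$ and $\hat Z_{b_i}\le5/32$ for $i\ne i^*$, so they identify $i^*$. Draw $(i^*,x^*)$ uniformly and fix the algorithm's random seed. Suppose it makes at most $q$ evaluations. Until it queries the hidden pair, its queries and its eventual guess are fixed in advance. Its success probability is therefore at most $q/(M'2^d)+1/M'$. Success probability $3/4$ forces $q\ge M'2^d/2\ge MR/4$. ∎

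### B.5 Proof of Theorem 2

Along a unit-speed segment $(\theta_s)$, A2 gives $\int|\partial_sp_{\theta_s}(x,y)|\,\mathrm dx\le BZ_{\theta_s}$, which is bounded. By Fubini's theorem, $Z_{\theta_s}$ is absolutely continuous, with $|\partial_s\log Z_{\theta_s}|\le B$ and $\int|\partial_s\pi_{\theta_s}|\,\mathrm dx\le2B$. Hence

$$|\log Z_\theta-\log Z_{\theta'}|\le B\|\theta-\theta'\|,\qquad\|\pi_\theta-\pi_{\theta'}\|_{L^1}\le2B\|\theta-\theta'\|. \tag{14}$$

The first bound verifies A1 on the net.

Let $[\theta]$ be the net point assigned to $\theta$. Take $v$ from Proposition 2 and extend it to the cube by $v_\theta=v_{[\theta]}$. The Gaussians $K_\theta(x,\cdot)$ and $K_{[\theta]}(x,\cdot)$ have relative entropy at most $h\beta^2\varrho^2/4$. Pinsker's inequality and (14) give

$$\|\pi_\theta\otimes K_\theta-\pi_{[\theta]}\otimes K_{[\theta]}\|_{L^1}\le\varrho\,(2B+\beta\sqrt h)=\eta .$$

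Rounding both parameters thus changes each of $F_{\theta\theta'}$ and $\bar F_{\theta\theta'}$ by at most $\eta$ in $L^1$, and their minimum by at most $2\eta$. All energies of the extended $v$ are therefore at most $3\eta$. Proposition 3, applied on the whole cube, gives

$$\pi_\theta(1-v_\theta)\le\Delta_{L,R}(\theta)+\tfrac{\sqrt3}2\varepsilon .$$

Since $B\varrho\le\eta/2\le\varepsilon/32$, Proposition 2 and (14) yield

$$1-\Delta_{L,R}(\theta)-\Big(\frac{\sqrt3}2+\frac1{32}+\frac12\Big)\varepsilon\ \le\ \frac{\hat Z_\theta}{Z_{[\theta]}}\ \le\ 1+\frac\varepsilon2,\qquad\Big|\log\frac{Z_{[\theta]}}{Z_\theta}\Big|\le\frac\varepsilon{32}.$$

These imply the first claim. For the second, note that $(1+\varepsilon)Z_{\hat\theta}\ge\hat Z_{\hat\theta}\ge\hat Z_\theta$ for every $\theta$. ∎

### B.6 Proof of Proposition 5

Put $\theta_k=\vartheta_{k/L}$, $\pi_k=\pi_{\theta_k}$ and $w=\ell/L$. Let $F_k$ and $\bar F_k$ be the forward and backward densities of step $k$. Both are positive.

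**Step 1: one move.** We construct a coupling $\Gamma_k$ of $\pi_{k-1}$ and $\pi_k$ such that

$$\max\big\{\mathrm{KL}(\Gamma_k\|F_k),\ \mathrm{KL}(\Gamma_k\|\bar F_k)\big\}\le\iota:=3w^2/h+3\beta^2d_xh^2 . \tag{15}$$

Let $(Y_0,Y_0')$ be a $\mathsf W_2$-optimal coupling of $\pi_{k-1}$ and $\pi_k$. From these points, run the Langevin diffusions $Y$ and $Y'$ for $\pi_{k-1}$ and $\pi_k$, with independent noises, up to time $\tau=h/2$. Let $\Gamma_k$ be the law of $(X,X')=(Y_\tau,Y'_\tau)$. The construction is symmetric, so it suffices to bound the first divergence.

Both diffusions are stationary and reversible. Subtracting the equation for the time reversal of $Y$ on $[0,s]$ from the equation for $Y$ cancels the drift (Lyons and Zheng, 1988). This leaves $2(Y_s-Y_0)=\sqrt2(\mathsf B_s-\bar{\mathsf B}_s)$ for two Brownian motions $\mathsf B$ and $\bar{\mathsf B}$. Hence, for $s\le\tau$,

$$\|Y_s-Y_0\|_{L^2}\le\sqrt{d_xh},\qquad\|Y'_s-X\|_{L^2}\le w+2\sqrt{d_xh}. \tag{16}$$

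For a diffusion $\mathrm dY_s=f(Y_s)\,\mathrm ds+\sqrt2\,\mathrm d\mathsf B_s$ with Lipschitz drift, started at $z$, and a fixed vector $u$, Girsanov's theorem and data processing give

$$\mathrm{KL}\big(\mathrm{Law}(Y_\tau)\,\|\,\mathcal N(z+\tau u,2\tau I)\big)\le\frac14\int_0^\tau\mathbb E\|f(Y_s)-u\|^2\,\mathrm ds . \tag{17}$$

Put $b=-\nabla_xU(\theta_{k-1},X)$. A draw from $K_{\theta_{k-1}}(X,\cdot)$ consists of two successive increments with law $\mathcal N(\tau b,2\tau I)$. Compare these with the steps $X\to Y_0\to X'$. By data processing and the chain rule, $\mathrm{KL}(\Gamma_k\|F_k)$ is at most

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_0\mid X)\,\|\,\mathcal N(X+\tau b,2\tau I)\big)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X'\mid X,Y_0)\,\|\,\mathcal N(Y_0+\tau b,2\tau I)\big).$$

By reversibility, $Y_0$ given $X$ is distributed as the first diffusion run from $X$ for time $\tau$. So (17) with $u=b$, together with (16), bounds the first term by $\beta^2d_xh^2/8$.

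In the second term, condition also on $Y_0'$. By convexity this can only increase it. Apply (17) to $Y'$ with $u=b+(Y_0-Y_0')/\tau$. By A2 and (16), the result is at most

$$\frac\tau2\beta^2\big(2w+2\sqrt{d_xh}\big)^2+\frac{w^2}{2\tau}\le2h\beta^2w^2+2\beta^2d_xh^2+\frac{w^2}h .$$

Since $\beta h\le1$, the two bounds add up to at most $\iota$. This proves (15).

**Step 2: the whole path.** Consider the scheme with one particle and no resampling. Define three laws on $(x_0,\dots,x_L)$ by the densities

$$\mathsf P=\frac{\prod_{k=1}^LF_k}{\prod_{k=1}^{L-1}\pi_k},\qquad\mathsf Q=\frac{\prod_{k=1}^L\bar F_k}{\prod_{k=1}^{L-1}\pi_k},\qquad\Gamma=\frac{\prod_{k=1}^L\Gamma_k}{\prod_{k=1}^{L-1}\pi_k}.$$

Pair densities are evaluated at $(x_{k-1},x_k)$, and $\pi_k$ at $x_k$. The particle has law $\mathsf P$, and its relative weight is

$$\omega_k:=W_k/Z_{\theta_k}=\prod_{j\le k}\bar F_j/F_j .$$

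In particular, $\omega_L=\mathrm d\mathsf Q/\mathrm d\mathsf P$.

The consecutive pairs under $\Gamma$ have laws $\Gamma_k$. So $\mathrm{KL}(\Gamma\|\mathsf P)$ and $\mathrm{KL}(\Gamma\|\mathsf Q)$ are at most $L\iota$. Put $\zeta=\sqrt{2L\iota}$. Pinsker's inequality gives $\|\Gamma-\mathsf P\|_{L^1}\le\zeta$ and $\|\Gamma-\mathsf Q\|_{L^1}\le\zeta$. Hence the total variation distance between $\mathsf P$ and $\mathsf Q$ is at most $\zeta$.

The process $\Lambda_k=\prod_{j\le k}\Gamma_j/F_j$ is a $\mathsf P$-martingale. The process $\bar\Lambda_k=\prod_{j>k}\Gamma_j/\bar F_j$ is a $\mathsf Q$-martingale in reverse time. Doob's inequality gives

$$\mathsf P\big(\max_k|\Lambda_k-1|>\tfrac15\big)\le5\zeta,\qquad\mathsf Q\big(\max_k|\bar\Lambda_k-1|>\tfrac15\big)\le5\zeta .$$

The second event has $\mathsf P$-probability at most $6\zeta$. Outside both events,

$$\omega_k=\Lambda_k\bar\Lambda_k/\bar\Lambda_0\ge\frac{(4/5)^2}{6/5}>\frac12\qquad\text{for all }k,$$

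so the particle is $2$-resolved. Using the trivial partition,

$$\Delta_{L,2}(\theta)\le11\zeta+\mathbb E_{\mathsf P}(1-\omega_L)_+\le12\zeta .$$

Substituting $\zeta$ and using $12\sqrt6<30$ completes the proof. ∎

### B.7 Proof of Proposition 6

Put $z=u\cdot x$ and $\psi=r(2s-1)+rtz-r^2t^2/2$, and let $\sigma$ be the logistic function. Up to a constant,

$$U=\tfrac12\|\theta-\theta^\circ\|^2+\tfrac12\|x\|^2-\log(1+e^\psi),\qquad\nabla_xU=x-rt\,\sigma(\psi)\,u .$$

Moreover,

$$\partial_s\psi=2r,\qquad\partial_t\psi=r(z-rt),\qquad|t\,\partial_t\psi|\le|\psi|+2r^2 . \tag{18}$$

**Part 1.** JALA-EM moves each particle by the kernel (3) at $\theta_k$, using a standard Gaussian vector $\xi$. It sets $\theta_{k+1}$ to the projection onto $\Theta$ of $\theta_k-\gamma g_k$, where $g_k$ is a convex combination of the vectors $\nabla_\theta U(\theta_k,X_k^i)$.

Consider the event that every initial particle has $z\le r/4$ and that all $NT$ noise vectors satisfy $u\cdot\xi\le r\sqrt h/8$. Its complement has probability at most

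$$N\big(e^{-r}+e^{-r^2/32}\big)+NTe^{-hr^2/128},$$

which is within the stated bound.

Let $\bar\theta_k=\theta^\circ+(1-\gamma)^k(\theta_0-\theta^\circ)\in\Theta$. On this event we show by induction that $\|\theta_k-\bar\theta_k\|\le e^{-r}$ and that every particle has $z\le r/4$.

Assume both statements at time $k$. For large $r$ we have $t_k\ge0.9$, so every particle satisfies $\psi\le r-0.18r^2\le-r^2/6$. By (18),

$$\|\nabla_\theta\log(1+e^\psi)\|\le e^\psi\big(2r+2|\psi|+4r^2\big)\le e^{-r}.$$

Thus $\|g_k-(\theta_k-\theta^\circ)\|\le e^{-r}$, whatever the weights. Projection is nonexpansive, so

$$\|\theta_{k+1}-\bar\theta_{k+1}\|\le(1-\gamma)e^{-r}+\gamma e^{-r}=e^{-r}.$$

Since $\sigma(\psi)\le1/20$, each moved particle has

$$z\le(1-h)\frac r4+\frac{hr}{20}+\frac{\sqrt2\,hr}8\le\frac r4 .$$

Resampling preserves this bound, which completes the induction.

It follows that $s_k\le3/4+e^{-r}$, so $\log Z_{\theta_k}\le r/2+1/2$ for large $r$. On the other hand, $\log Z_{\theta^\star}\ge r-1/32$.

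**Part 2.** Differentiate $\nabla_xU$ and use (18), with $\sigma'\le1/4$ and $|\psi|\sigma'(\psi)\le1$. The derivatives in $x$ and $s$ are $\mathcal O(r^2)$, and the derivative in $t$ is $\mathcal O(r^3)$. Next, $\pi_\theta(x)\sigma(\psi)\le\phi(x-rtu)$, so $\pi_\theta(\sigma(\psi)|\partial_t\psi|)\le r$. This gives $B=\mathcal O(r)$.

To reach $(s,t)$, follow the segments

$$(0,1)\to(0,0)\to(s,0)\to(s,t),$$

each in time $1/3$. On the middle segment the posterior is constantly $\phi$. On the other two, the mixture weights are fixed and one component is translated at speed at most $3r$. Hence $(s,t)$ is $3r$-reachable. ∎
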